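\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[ruled]{algorithm2e}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}\newcommand{\cC}{\mathcal C}\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\bE}{\mathbb E}\newcommand{\bP}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}\newcommand{\Ns}{N^\star_\eps}
\newcommand{\spn}{\mathrm{sp}}\newcommand{\KL}{\mathrm{KL}}

\title{Certifying good policies in average-reward Markov Decision Processes at a near instance-optimal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
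We study the search for an $\eps$-optimal policy in an average-reward Markov Decision Process (MDP), with a generative model and no prior knowledge. For $S$ states and $A$ actions, Tuynman, Degenne and Kaufmann obtained a sample complexity of order $SAD/\eps^2+S^2AD^2$, where $D$ is the diameter. Later work reached the minimax rate $SAH/\eps^2$, where $H\le D$ is the optimal bias span. We go below this rate whenever the MDP allows it. Our algorithm uses $\tO(\cC_\eps+SAH/\eps)$ samples, where $\cC_\eps$ is an explicit function of the gaps, the variances and the nearly stationary distributions of the MDP. This bound never exceeds the minimax rate, up to logarithmic factors, and it can be smaller by a factor $SA$. The algorithm also returns Bellman inequalities that certify its policy. We prove that on \emph{every} communicating MDP, any algorithm returning such a certificate needs as many samples, up to logarithmic factors and an additive $SAD/\eps$. For algorithms that only return a policy, we prove a matching local minimax lower bound around MDPs with duplicated actions.
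\end{abstract}

\section{Introduction}

In reinforcement learning, an agent has to find a good way to act in a Markov Decision Process (MDP) that it only knows through observations. When the task has no natural end, policies are compared through the reward they earn per step in the long run. This \emph{average reward} criterion comes with no horizon or discount factor to indicate how hard the problem is, so the agent has to discover the difficulty from its data.

Formally, an MDP $\cM$ has a set $\cS$ of $S\ge2$ states and a set $\cA$ of $A$ actions. We write $\cZ=\cS\times\cA$, and $\Sigma_{\mathcal X}$ for the probability vectors on a set $\mathcal X$. Each pair $z=(s,a)$ has a known mean reward $r_z\in[0,1]$ and an unknown transition vector $p_z\in\Sigma_\cS$. The gain of a stationary policy $\pi$ is $g_\pi(s)=\lim_T\frac1T\bE_\pi[\sum_{t<T}r_{s_t,a_t}\mid s_0=s]$. All our MDPs are weakly communicating, so the optimal gain $g^\star$ is the same in every state.

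We consider best policy identification with a generative model. At each step the algorithm chooses a pair $z$ and receives an independent sample from $p_z$. After a random number $\tau$ of samples, it returns a policy $\hat\pi$. For $\eps,\delta\in(0,1)$, it is $(\eps,\delta)$-PAC if, on every MDP,
\[\bP\big(\tau<\infty,\ \min_sg_{\hat\pi}(s)<g^\star-\eps\big)\le\delta .\]

Tuynman, Degenne and Kaufmann \cite[Theorem 2]{TDK} gave the first such algorithm that takes no information about the transitions as input. It is called DFE and uses $\tO(SAD/\eps^2+S^2AD^2)$ samples, where $D$ is the diameter.\footnote{The notation $\tO$ hides constants and logarithmic factors, including $\log(1/\delta)$. In informal statements we assume $H\ge1$.} Zurek and Chen \cite{ZC25} improved this to $\tO(SAH/\eps^2)$, where $H$ is the optimal bias span, which is optimal in the worst case \cite{WWY}. Both algorithms sample all pairs equally often, even those that are clearly bad, nearly deterministic, or rarely visited by good policies. The authors of \cite{TDK} also proposed a stopping rule based on Bellman inequalities, and left open how to sample adaptively for it. We therefore ask: on a given MDP, how many samples does it take to establish such inequalities, and can this number be reached without prior knowledge?

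\paragraph{Contributions}
In Section~\ref{sec:hard} we define a complexity $\Ns(\cM)$, which is at most of order $SAH/\eps^2$. We show that on every communicating MDP it bounds from below the cost of certifying a policy, up to a constant and a term in $SAD/\eps$ (Theorem~\ref{th:lower}). Our main result, in Section~\ref{sec:algo}, is an algorithm without prior knowledge that uses $\tO(\Ns(\cM))$ samples on every weakly communicating MDP and for every $\eps$ (Theorem~\ref{th:main}). In Section~\ref{sec:pac} we show that the leading term of $\Ns$ is also needed, in a local minimax sense, when no certificate is required (Theorem~\ref{th:pac}). This yields MDPs on which uniform sampling loses a factor of order $SA$.

\section{Related work}\label{sec:related}

We first recall the quantities that appear in existing bounds; see \cite{Put} for background. The diameter $D$ is the maximum over $s\neq s'$ of the least expected time needed to go from $s$ to $s'$. An MDP is communicating if $D<\infty$. It is weakly communicating if it consists of a closed communicating set of states, and possibly of states that are transient under all policies. For $v\in\R^\cS$ and a pair $z$ with state $s_z$, let
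\[\nabla_zv=p_zv-v(s_z),\qquad I_z(v)=r_z+\nabla_zv,\qquad \spn(v)=\max v-\min v .\]
The optimal bias $b^\star$ satisfies $\max_aI_{s,a}(b^\star)=g^\star$ for all $s$. We normalize it by $\min b^\star=0$. Its span $H$ is at most $D$ \cite{BT}. If $\overline P_\pi$ is the limiting matrix of a deterministic policy $\pi$, then $g_\pi=\overline P_\pi(r_\pi+P_\pi v-v)$ for every $v$. Hence, for all vectors $v,v'$,
\begin{equation}\label{eq:sandwich}
\min_sI_{s,\pi(s)}(v)\le g_\pi\le g^\star\le\max_zI_z(v').
\end{equation}

\begin{table}[ht]
\caption{Sample complexity with a generative model, up to logarithmic factors}
\label{tab}\centering\medskip
\begin{tabular}{lll}
\toprule Reference & Bound & Setting\\\midrule
\cite{ZC23,ZC26a} & $SAH/\eps^2$ & $H$ known\\
\cite{TDK} & $SAD/\eps^2+S^2AD^2$ & no prior knowledge\\
\cite{LBC} & $SAH^2/\eps^2$ & no prior knowledge, model-free\\
\cite{ZC25} & $SAH/\eps^2$ & no prior knowledge\\
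\cite{ZC26b} & $SAH/\eps^2$ for small $\eps$ & no prior knowledge, model-free\\
\cite{CLZ} & $SAH/\eps^2$ & no prior knowledge, model-free\\\midrule
Theorem~\ref{th:main} & $\Ns(\cM)\le9SAH/\eps^2$ & no prior knowledge\\\midrule
\cite{WWY} & $SAD/\eps^2$ & lower bound, worst case ($D\simeq H$)\\
Theorem~\ref{th:lower} & $\Ns(\cM)-\cO(SAD/\eps)$ & lower bound for certification, every MDP\\\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the closest results. After \cite{ZC25}, progress has concerned logarithmic factors \cite{ZC26a,ZC26b} and memory \cite{ZC26b,CLZ}. All the earlier upper bounds in the table charge at least $H/\eps^2$ samples for each pair.

Instance-dependent guarantees are better developed for other criteria. For discounted MDPs with a generative model, \cite{ZKB} and \cite{AP} sample adaptively according to gaps and variances. For episodic MDPs explored online, \cite{WSJ} combine gaps with visitation probabilities. In contextual bandits, \cite{SEK} show that a learner who chooses the contexts should sample them in proportion to the power $2/3$ of their probabilities. The same exponent appears below. In our case the relevant distribution depends on the policy and on the unknown transitions, and one allocation has to serve all policies at once.

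Our proofs adapt several known tools. The allocation is learned by a game between two online learners, in the spirit of on-demand sampling \cite{HJZ} and of primal-dual methods for MDPs \cite{JS}. One of the two learners is analyzed as in \cite{HAK}. Our confidence bounds use $\chi^2$ balls as a substitute for variance bonuses \cite{DN}, truncated value functions \cite{FPLO,ZC25}, and the leave-one-out argument of \cite{AKY}. Lemma~\ref{lem:bend} is a form of the usual total variance argument, and a related quadratic correction appears in \cite{CLZ}.

\section{On the hardness of certifying a policy}\label{sec:hard}

In this section we measure the cost of proving, through \eqref{eq:sandwich}, that a policy is good.

\begin{defi}
A tuple $(\pi,L,v^\flat,v^\sharp)$ is an \emph{$\eps$-certificate} if $I_{s,\pi(s)}(v^\flat)\ge L$ for all $s$ and $I_z(v^\sharp)\le L+\eps$ for all $z$. An algorithm is \emph{$(\eps,\delta)$-certifying} if, on every MDP, the probability that it stops and returns something other than an $\eps$-certificate is at most $\delta$.
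\end{defi}

By \eqref{eq:sandwich}, a certifying algorithm is PAC. Any algorithm that uses the Value Iteration stopping rule of \cite[Section 6.2]{TDK} is certifying, with $v^\flat=v^\sharp$, whatever its sampling rule.

We now introduce the complexity measure. Let $\sigma_z(v)$ be the standard deviation of $v$ under $p_z$. Products and powers of vectors are entrywise, and a dot denotes the inner product. For $\mu\in\Sigma_\cZ$ and $x\in\R_+^\cZ$, let
\[d(\mu)=\max_{u\in[0,1]^\cS}\mu\cdot\nabla u,\qquad\Phi(x)=\Big(\sum_zx_z^{2/3}\Big)^{3/2}.\]
When $z\sim\mu$, the number $d(\mu)$ is the total variation distance between the laws of the current state and of the next state. It vanishes exactly when $\mu$ is stationary.

\begin{defi}
For $h\in\R^\cS$, let $g_h=\max_zI_z(h)$ and $\Delta_z=g_h-I_z(h)$. The pair $(h,B)$ is \emph{$\eps$-admissible} if $B\ge1$, $h\in[0,B]^\cS$ and $\min_a\Delta_{s,a}\le\eps/4$ for all $s$. We set
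\[R_\eps(\mu)=\eps+\mu\cdot\Delta+B\,d(\mu),\qquad\cC_\eps(h,B)=\max_{\mu\in\Sigma_\cZ}\frac{\Phi(\mu\,\sigma(h))^2}{R_\eps(\mu)^2},\]
\[\Ns(\cM)=\inf\Big\{\cC_\eps(h,B)+\frac{SAB}{\eps}\ :\ (h,B)\text{ is $\eps$-admissible}\Big\}.\]
\end{defi}

With $n_z$ samples from each pair, the confidence widths for $p_zh$ average to about $\mu\cdot(\sigma(h)/\sqrt n)$ under $\mu$. The least budget that brings this average down to $R$ is $\Phi(\mu\sigma(h))^2/R^2$. The tolerance $R_\eps(\mu)$ is large when $\mu$ is suboptimal or far from stationary.

The pair $(b^\star,H\vee1)$ is always admissible, and gives the bound stated in the abstract. Other pairs can be much better. In the three-state MDPs that \cite{TDK} use to show that $H$ is hard to estimate, $B=1$ is admissible as soon as the two competing gains are within $\eps/4$, while $H$ can be arbitrarily large.

\begin{prop}\label{prop:C}
Let $(h,B)$ be $\eps$-admissible.
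\begin{enumerate}
\item[(i)] $\cC_\eps(h,B)\le8SAB/\eps^2$. In particular, $\Ns(\cM)\le9SA(H\vee1)/\eps^2$.
\item[(ii)] $\cC_\eps(h,B)\le\sum_z\sigma_z(h)^2/(\eps+\Delta_z)^2$.
\item[(iii)] For any fixed $B\ge H\vee1$, as $\eps\to0$, $\eps^2\cC_\eps(b^\star,B)$ converges to
\[V(\cM):=\max\big\{\Phi(\mu\,\sigma(b^\star))^2:\ d(\mu)=0,\ \mu\cdot r=g^\star\big\}.\]
\end{enumerate}
\end{prop}

For small $\eps$, only the optimal stationary distributions matter. If all variances are equal, the factor $SA$ is replaced by $\Phi(\mu)^2\in[1,SA]$. This is the effective support size of $\mu$, in the sense of the R\'enyi entropy of order $2/3$. The next theorem shows that $\cC_\eps$ is a lower bound on each instance.

\begin{theo}\label{th:lower}
Let $\eps\in(0,1)$ and $\delta\le1/16$. For every $(\eps,\delta)$-certifying algorithm and every communicating MDP $\cM$,
\[\bE_\cM[\tau]\ \ge\ \frac{\log(1/\delta)}{2312}\Big(\cC_\eps(b^\star,D)-289\frac{SAD}\eps\Big)\ \ge\ \frac{\log(1/\delta)}{2312}\Big(\Ns(\cM)-290\frac{SAD}\eps\Big).\]
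\end{theo}

\paragraph{Sketch of proof}
Tilt one transition vector $p_z$ towards the states of high bias, by an amount that the algorithm cannot detect. The certificate has to remain valid after this change, so its inequality at $z$ needs some slack. Under any $\mu$, the average slack of a valid certificate is $\cO(R_\eps(\mu))$. Comparing the two facts constrains the numbers of samples. The vector $v^\sharp$ is random and may be far from $b^\star$, so we also show that their variances are close on average under $\mu$. The full proof is in Appendix~\ref{app:hard}. \qed

\medskip
The second term of $\Ns$ cannot be removed, even when the first one is negligible.

\begin{prop}\label{prop:burn}
Let $S,A\ge3$, $H\ge1$, $\eps\le1/8$ and $\delta\le1/16$, with $\lceil\log_2S\rceil\le H/(4\eps)$. There is an MDP with optimal bias span $H$ and $\cC_\eps(b^\star,H)\le2AH$ on which every $(\eps,\delta)$-certifying algorithm satisfies $\bE[\tau]\ge(S-1)(A-2)\frac{H}{12\eps}\log(1/\delta)$.
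\end{prop}

\section{A near instance-optimal algorithm without prior knowledge}\label{sec:algo}

The allocation behind $\cC_\eps$ depends on the unknown transitions, in particular through $d(\mu)$. One could estimate each $p_z$ well enough to control $p_zu$ for all vectors $u$. This would multiply the term $SAH/\eps$ by $S$, and the bound would exceed the minimax rate for $\eps>1/S$. We learn the allocation directly instead.

Design and Certify (DAC), stated as Algorithm~\ref{alg:main}, guesses a budget $N$ and a span $B$ by doubling. For each guess it halves an accuracy $\alpha$ until it reaches $\eps$, using two procedures that are detailed in Appendix~\ref{app:algo}. \textsc{Design} turns estimates $\hat\Delta,\hat\sigma$ of the gaps and standard deviations into an allocation, with only $\tO(SAB/\alpha)$ samples. \textsc{Certify} draws new samples according to this allocation. It returns bounds $L$ and $U$ on the gain, the vectors that prove them, and sharper estimates $\hat\Delta,\hat\sigma$. These bounds are valid even when $N$ and $B$ are too small.

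\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{accuracy $\eps\in(0,1)$, confidence level $\delta\in(0,1)$; constant $K=5\cdot10^8$}
\For{$N=2,4,8,\dots$}{
 $\iota\gets\log(10^{14}N^6/\delta)$\;
 \For{$B=1,2,4,\dots$ such that $SAB/\eps\le N$}{
  $\hat\Delta\gets1-r$ and $\hat\sigma\gets0$\;
  \For{$\alpha=2^j\eps$, with $j=\lfloor\log_2(1/\eps)\rfloor,\dots,1,0$}{
   $\bar n\gets\textsc{Design}\big(\frac{\hat\sigma}{12B},\ 1\wedge\frac{\alpha+\hat\Delta}{12B},\ \frac\alpha{12B},\ N,\ \iota\big)$\;
   $n_z\gets\lceil K\iota(\bar n_z+B/\alpha)\rceil$ for all $z$\;
   $(\pi,L,U,v^\flat,v^\sharp,\hat\Delta,\hat\sigma)\gets\textsc{Certify}(n,B,\alpha,\iota)$\;}
  \lIf{$U-L\le\eps$}{\Return $(\pi,L,v^\flat,v^\sharp)$}}}
\caption{Design and Certify (DAC)}\label{alg:main}
\end{algorithm}

\begin{theo}\label{th:main}
For all $\eps,\delta\in(0,1)$, Algorithm~\ref{alg:main} is $(\eps,\delta)$-certifying, hence $(\eps,\delta)$-PAC. On every weakly communicating MDP, both with probability $1-\delta$ and in expectation,
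\[\tau=\cO\Big(\Ns\,\log\Big(\frac{2\Ns}\delta\Big)\log(2\Ns)\log\Big(\frac2\eps\Big)\Big),\]
where $\Ns=\Ns(\cM)\le\cC_\eps(b^\star,H\vee1)+SA(H\vee1)/\eps$ and the constant is universal.
\end{theo}

\paragraph{Sketch of proof}
By duality, an allocation $n$ suits all $\mu$ at once when one vector $u\in[0,1]^\cS$ satisfies $\sigma_z/\sqrt{n_z}\lesssim\alpha+\Delta_z-B\nabla_zu$ for all $z$. In \textsc{Design}, one player puts weight on the pairs that violate this inequality. The other player updates $u$ by least squares, on transitions drawn according to these weights. The dimension $S$ of $u$ is thus paid once, rather than once per pair. A concave transformation of $u$ absorbs the noise of the game, so that $\tO(B/\alpha)$ rounds suffice. The same transformation gives sub- and supersolutions of the empirical equations solved by \textsc{Certify}, which shows that $U-L\le\alpha$. The full proof is in Appendix~\ref{app:algo}. \qed

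\medskip
By Proposition~\ref{prop:C}(i), the bound of Theorem~\ref{th:main} is at most a constant times the bound $\frac{SA(H+1)}{\eps^2}\log^3\frac{SA(H+1)}{\eps\delta}$ of \cite{ZC25}, and it is linear in $\log(1/\delta)$. By Theorem~\ref{th:lower}, if $\tau'$ is the sample complexity of any other certifying algorithm and $\delta\le1/16$, then on every communicating MDP
\[\bE_\cM[\tau]=\tO\big(\bE_\cM[\tau']+SAD/\eps\big).\]
This holds even when the other algorithm was tuned for $\cM$.

\section{On the hardness of identification without a certificate}\label{sec:pac}

Theorem~\ref{th:lower} cannot extend to all PAC algorithms on all MDPs: with a single action, the optimal policy is known without any sample. We show that $V(\cM)/\eps^2$ is still the right cost once good actions have close competitors. Let $\cM^{(k)}$ be the MDP obtained from $\cM$ by replacing each action with $k$ identical copies.

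\begin{theo}\label{th:pac}
Assume that $\cM$ has a unique optimal stationary distribution $\mu^\star$ and that $V(\cM)>0$. Let $k\ge2$ and $\delta\le1/16$. For all small enough $\eps$, there is a finite family $\mathcal F_\eps$ of MDPs, with the rewards of $\cM^{(k)}$ and transitions within $\cO(\eps)$ of those of $\cM^{(k)}$, such that:
\begin{enumerate}
\item[(i)] every $(\eps,\delta)$-PAC algorithm that stops almost surely draws in expectation, on some MDP of $\mathcal F_\eps$, at least $8\cdot10^{-6}\,kV(\cM)/\eps^2$ samples from the copies of the pairs in the support of $\mu^\star$;
\item[(ii)] $\max_{\cM'\in\mathcal F_\eps}\Ns(\cM')\le(kV(\cM)+o(1))/\eps^2$ as $\eps\to0$.
\end{enumerate}
\end{theo}

\paragraph{Sketch of proof}
For each pair used by $\mu^\star$, we keep one hidden copy intact and slightly degrade the others. Rarely visited pairs are degraded more. An $\eps$-optimal policy reveals most of the hidden copies, in a weighted sense, and each of them is costly to find. The full proof is in Appendix~\ref{app:pac}. \qed

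\paragraph{A separation from uniform sampling}
Let $S\ge3$, $A\ge2$ and $H\ge2$. In states $1$ and $2$, action $1$ moves to the other of these two states with probability $1/(2H-1)$, and otherwise stays. In the remaining states it moves to state $2$. All other actions follow the path $1\to2\to\dots\to S\to2$. The only nonzero reward is $r_{1,1}=1$. Then $g^\star=1/2$ and $b^\star=(H,\frac12,0,\dots,0)$. Stationarity at state $1$ forces $\mu_{1,1}\le\mu_{2,1}$, so $\mu^\star$ is unique and uniform on these two pairs. This gives $V(\cM)=H-1$, whatever $S$ and $A$.

Take $k=2$ and $\eps$ small. On $\mathcal F_\eps$, DAC uses $\tO(H/\eps^2)$ samples. By (i), any PAC algorithm needs $\Omega(H/\eps^2)$ samples from four given pairs. If it samples uniformly, as do DFE and the algorithm of \cite{ZC25}, it therefore needs $\Omega(SAH/\eps^2)$ samples in total.

\section{Conclusion and perspective}

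We determined the cost of certifying an $\eps$-optimal policy in any communicating MDP, up to logarithmic factors and a term in $1/\eps$. One algorithm attains this cost without prior knowledge, and it keeps the minimax rate at every accuracy. We did not optimize its constants or its running time, and its logarithmic factors are larger than those of \cite{ZC26a,ZC26b} in the leading term. It remains open whether $SAD/\eps$ can be replaced by $SAH/\eps$ in Theorem~\ref{th:lower}, and what identification without a certificate costs on a general instance. Another natural step is the online setting, where the allocation itself has to be nearly stationary.

\begin{thebibliography}{99}\small
\bibitem{AKY} A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
\bibitem{AP} A. Al Marjani, A. Proutiere. Adaptive sampling for best policy identification in Markov decision processes. ICML, 2021.
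\bibitem{BT} P. Bartlett, A. Tewari. REGAL: a regularization based algorithm for reinforcement learning in weakly communicating MDPs. UAI, 2009.
\bibitem{CLZ} Z. Chen, C. Lu, Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.
\bibitem{DN} J. Duchi, H. Namkoong. Variance-based regularization with convex objectives. JMLR, 2019.
\bibitem{FPLO} R. Fruit, M. Pirotta, A. Lazaric, R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. ICML, 2018.
\bibitem{HJZ} N. Haghtalab, M. I. Jordan, E. Zhao. On-demand sampling: learning optimally from multiple distributions. NeurIPS, 2022.
\bibitem{HAK} E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
\bibitem{JS} Y. Jin, A. Sidford. Efficiently solving MDPs with stochastic mirror descent. ICML, 2020.
\bibitem{KCG} E. Kaufmann, O. Capp\'e, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
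\bibitem{LBC} J. Lee, M. Bravo, R. Cominetti. Near-optimal sample complexity for MDPs via anchoring. ICML, 2025.
\bibitem{Put} M. L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{SEK} M. Shahverdikondori, J. Etesami, N. Kiyavash. Active context selection improves simple regret in contextual bandits. arXiv:2605.20040, 2026.
\bibitem{TDK} A. Tuynman, R. Degenne, E. Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. arXiv:2405.17108, 2024.
\bibitem{WSJ} A. Wagenmaker, M. Simchowitz, K. Jamieson. Beyond no regret: instance-dependent PAC reinforcement learning. COLT, 2022.
\bibitem{WWY} J. Wang, M. Wang, L. F. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603, 2022.
\bibitem{ZKB} A. Zanette, M. Kochenderfer, E. Brunskill. Almost horizon-free structure-aware best policy identification with a generative model. NeurIPS, 2019.
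\bibitem{ZC23} M. Zurek, Y. Chen. Span-based optimal sample complexity for average reward MDPs. arXiv:2311.13469, 2023.
\bibitem{ZC25} M. Zurek, Y. Chen. Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. arXiv:2502.11238, 2025.
\bibitem{ZC26a} M. Zurek, Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
\bibitem{ZC26b} M. Zurek, Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.
\end{thebibliography}

\appendix

\section{Complements for Section~\ref{sec:hard}}\label{app:hard}

In all appendices, $m=SA$ and $Q_z(v)=\bE_{s'\sim p_z}[(v(s')-v(s_z))^2]\ge\sigma_z(v)^2$. Replacing $u$ by $1-u$ in the definition of $d$ shows that $d(\mu)=\max_{u\in[0,1]^\cS}(-\mu\cdot\nabla u)$. Hence $|\mu\cdot\nabla v|\le\spn(v)\,d(\mu)$ for all $v$. If $(h,B)$ is $\eps$-admissible, \eqref{eq:sandwich} gives $g_h-\eps/4\le g^\star\le g_h$, so $g_h\in[0,5/4]$. Standard inequalities are collected in Appendix~\ref{app:aux}.

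\subsection{Two lemmas on drifts and variances}

\begin{lem}\label{lem:bend}
Let $c\in\R_+^\cZ$.
\begin{enumerate}
\item[(i)] If $\spn(v)\le\beta$ and $\nabla v\le c$, then $\mu\cdot Q(v)\le4\beta\,\mu\cdot c+3\beta^2d(\mu)$ for all $\mu\in\Sigma_\cZ$.
\item[(ii)] Let $f:\Sigma_\cZ\to\R_+$ be concave and continuous, with $f(\mu)\le\mu\cdot c+d(\mu)$ for all $\mu$. There is $\tilde u\in[0,3/8]^\cS$ such that, for all $\mu$,
\[\mu\cdot\big(\nabla\tilde u+\tfrac12Q(\tilde u)\big)\le\tfrac12\mu\cdot c-\tfrac14f(\mu).\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $u\in[0,1]^\cS$ be such that $e:=c-\nabla u\ge0$, and set $\tilde u=u/2-u^2/8\in[0,3/8]^\cS$. With $X=u(s')-u(s)$, we have $\tilde u(s')-\tilde u(s)=(\frac12-\frac{u(s)}4)X-\frac{X^2}8$. Taking expectations,
\begin{equation}\label{eq:bend}
\nabla_z\tilde u+\tfrac18Q_z(u)=\big(\tfrac12-\tfrac{u(s_z)}4\big)(c_z-e_z)\le\tfrac12c_z-\tfrac14e_z .
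\end{equation}
Averaging under $\mu$ gives $\mu\cdot Q(u)\le4\mu\cdot c+3d(\mu)$. Applied to $(v-\min v)/\beta$ and $c/\beta$, this is (i).

For (ii), the assumption reads $\max_\mu\min_u[f(\mu)-\mu\cdot(c-\nabla u)]\le0$. By the minimax theorem, one vector $u\in[0,1]^\cS$ satisfies $f(\mu)\le\mu\cdot(c-\nabla u)=\mu\cdot e$ for all $\mu$. In particular $e\ge0$. We conclude with \eqref{eq:bend} and $Q(\tilde u)\le Q(u)/4$.
\end{proof}

\begin{lem}\label{lem:compare}
Let $(h,B)$ be admissible and $\alpha>0$. Suppose that $\spn(v)\le2B$, $|U-g_h|\le2\alpha$ and $\kappa:=U-I(v)\ge0$. Then for all $\mu$,
\[|\mu\cdot\kappa-\mu\cdot\Delta|\le2\alpha+3B\,d(\mu),\qquad\mu\cdot Q(v-h)\le27B\,R_\alpha(\mu).\]
\end{lem}

\begin{proof}
We have $\kappa-\Delta=U-g_h-\nabla(v-h)$ and $\spn(v-h)\le3B$, which gives the first claim. The same identity gives $\nabla(v-h)\le2\alpha+\Delta$. By Lemma~\ref{lem:bend}(i), $\mu\cdot Q(v-h)\le12B(2\alpha+\mu\cdot\Delta)+27B^2d(\mu)$.
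\end{proof}

\subsection{Proof of Proposition~\ref{prop:C}}

Write $\sigma=\sigma(h)$ and $R=R_\eps(\mu)\ge\eps$.

(i) Since $\nabla h\le g_h\le5/4$, Lemma~\ref{lem:bend}(i) gives $\mu\cdot\sigma^2\le5B+3BR$. By Lemma~\ref{lem:phi}(ii), $\Phi(\mu\sigma)^2/R^2\le m(5B/\eps^2+3B/\eps)\le8mB/\eps^2$.

(ii) Apply Lemma~\ref{lem:phi}(i) to $x=\mu\sigma$ and $n=\sigma^2/(\eps+\Delta)^2$, for which $\sum_zx_z/\sqrt{n_z}\le\eps+\mu\cdot\Delta\le R$.

(iii) If $d(\mu)=0$, then $\mu\cdot\Delta=g^\star-\mu\cdot r$. The optimal stationary distributions are therefore the zeros of $R_0(\mu)=\mu\cdot\Delta+Bd(\mu)$, which shows that $\eps^2\cC_\eps\ge V(\cM)$. Conversely, take $\eps\to0$ along a sequence for which the maximizers $\mu_\eps$ converge to some $\mu$. We have $\eps^2\cC_\eps=\Phi(\mu_\eps\sigma)^2(\eps/R_\eps(\mu_\eps))^2$. If $R_0(\mu)>0$, this tends to $0$. Otherwise its upper limit is at most $\Phi(\mu\sigma)^2\le V(\cM)$. \qed

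\medskip
The last argument only uses continuity. The upper limit is thus unchanged if the transitions depend on $\eps$ and converge to those of $\cM$, the vector $b^\star$ being kept fixed. We use this in Appendix~\ref{app:pac}.

\subsection{Proof of Theorem~\ref{th:lower}}

Assume that $\bE[\tau]<\infty$. Take $h=b^\star$ and $B=D$, and write $\sigma=\sigma(h)$ and $\ell=\log(1/\delta)\ge4\log2$. Let $N_z$ be the number of samples drawn from $z$, and set
\[n_z=8\,\bE[N_z]/\ell+D/\eps .\]
For the output of the algorithm, write $v=v^\sharp$, $U=L+\eps$ and $\kappa=U-I(v)$. Let $F$ be the event that this output is an $\eps$-certificate of $\cM$, so that $\bP(F)\ge15/16$.

\textbf{The average slack is small.} On $F$ we have $\kappa\ge0$ and $g^\star\le U\le g^\star+\eps\le2$, hence $\nabla v\le2$. Optional stopping along a fastest route from $s$ to $s'$ gives $v(s')-v(s)\le2D$. Lemma~\ref{lem:compare} therefore applies with $\alpha=\eps$. Using $n_z\ge D/\eps$ and the Cauchy--Schwarz inequality, on $F$ and for all $\mu$,
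\begin{equation}\label{eq:slack}
\mu\cdot\Big(\kappa+\frac{\sigma(v-h)}{\sqrt n}\Big)\le3R_\eps(\mu)+\sqrt{27\eps R_\eps(\mu)}\le8.2\,R_\eps(\mu).
\end{equation}

\textbf{Each pair needs slack.} Fix $z$ and let $\theta=\min\{1/(\sigma_z\sqrt{n_z}),1/(2D)\}$. Define $\cM'$ by replacing $p_z$ with
\[q(s')=p_z(s')\big(1+\theta(h(s')-p_zh)\big).\]
The support is unchanged, so $\cM'$ is communicating. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, we have $\KL(p_z,q)\le\theta^2\sigma_z^2\le1/n_z$. The event $E_z=\{\tau<\infty,\ r_z+qv-v(s_z)>U\}$ has probability at most $\delta$ under $\cM'$. Lemma~\ref{lem:change} gives $\bP(E_z)\,\ell\le\ell/8+\log2$, so $\bP(E_z)\le3/8$ and $\bP(F\setminus E_z)\ge1/2$. On $F\setminus E_z$,
\[\kappa_z\ge(q-p_z)v=\theta\,\mathrm{Cov}_{p_z}(h,v)\ge\theta\sigma_z^2-\frac{\sigma_z(v-h)}{\sqrt{n_z}} .\]
Moreover $\theta\sigma_z^2=\min\{\frac{\sigma_z}{\sqrt{n_z}},\frac{\sigma_z^2}{2D}\}\ge\frac{\sigma_z}{\sqrt{n_z}}-\frac D{2n_z}\ge\frac{\sigma_z}{\sqrt{n_z}}-\frac\eps2$. As $\kappa_z\ge0$ on $F$, we obtain
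\[\frac{\sigma_z}{\sqrt{n_z}}\le\frac\eps2+2\,\bE\Big[\mathbf 1_F\Big(\kappa_z+\frac{\sigma_z(v-h)}{\sqrt{n_z}}\Big)\Big].\]

\textbf{Conclusion.} Averaging under $\mu$ and using \eqref{eq:slack} gives $\mu\cdot(\sigma/\sqrt n)\le17R_\eps(\mu)$. By Lemma~\ref{lem:phi}(i),
\[\cC_\eps(b^\star,D)\le289\sum_zn_z=2312\,\bE[\tau]/\ell+289\,mD/\eps .\]
This is the first inequality. The second holds because $(b^\star,D)$ is admissible. \qed

\subsection{Proof of Proposition~\ref{prop:burn}}

The states are $0,\dots,S-2$ and $\top$. In state $i$, all rewards are $1/2$. Two actions lead to $2i$ and $2i+1$ modulo $S-1$, and the other $A-2$ actions are loops. These states can reach each other in at most $\lceil\log_2S\rceil$ steps. In $\top$, every action has reward $1$, leads to $0$ with probability $1/(2H)$, and otherwise stays. Then $g^\star=1/2$ and $b^\star=H\mathbf 1_\top$.

Only the $A$ pairs at $\top$ have a nonzero variance, which is at most $H/2$. If $\mu$ gives them mass $x$, then $\Phi(\mu\sigma)^2\le Ax^2H/2$ and $R_\eps(\mu)\ge Hd(\mu)\ge x/2$. Hence $\cC_\eps(b^\star,H)\le2AH$.

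For a loop $z$, let $\cM'$ be the MDP in which $z$ leads to $\top$ with probability $q=4\eps/H\le1/2$. Consider the policy that goes from $0$ to $s_z$ by a shortest path and then plays $z$. Its cycles through $\top$ have expected length at most $\lceil\log_2S\rceil+1/q+2H\le3H/(4\eps)$, and each earns on average $H$ more than the rate $1/2$. Its gain thus exceeds $1/2+\eps$. If $\bE[\tau]<\infty$, the event $\{\tau<\infty,L\le1/2\}$ has probability at least $15/16$ under $\cM$ and at most $\delta$ under $\cM'$. The divergence at $z$ is $-\log(1-q)\le2q$, so Lemma~\ref{lem:change} gives $2q\,\bE[N_z]\ge\frac{11}{16}\log(1/\delta)$. We conclude by summing over the loops. \qed

\section{Complements for Section~\ref{sec:algo}}\label{app:algo}

We describe and analyze the two procedures, and then prove Theorem~\ref{th:main}. Each call uses new samples, so the guarantees below hold conditionally on everything that precedes the call.

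\subsection{Learning the allocation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{$y\in[0,1]^\cZ$, $c\in[\theta,1]^\cZ$, $\theta\in(0,1]$, budget $N$, level $\iota\ge\max\{6,\log m,\log(1/\theta)\}$}
\For{$t=1,\dots,T=\lceil300\iota/\theta\rceil$}{
 Let $w_t\in\Sigma_\cZ$ be proportional to $\exp(\frac1{64}\sum_{t'<t}G_{t'})$\;
 Let $\omega_t\in\Sigma_\cZ$ be proportional to $(w_ty)^{2/3}$ (uniform if $y=0$)\;
 $n_t\gets1+N\omega_t$ and $x_t\gets y/\sqrt{n_t}$\;
 \For{$i=(t-1)S+1,\dots,tS$}{
  Let $u_i$ minimize $F_{i-1}(u)=\|u\|_2^2+\sum_{j<i}\ell_j(u)$ over $[0,1]^\cS$\;
  Draw $z\sim w_t$ and $s'\sim p_z$; set $\ell_i(u)=X+X^2/4$, where $X=u(s')-u(s_z)$\;}
 Let $\bar u_t$ be the average of these $S$ vectors $u_i$\;
 \For{$z\in\cZ$}{
  Draw $s'\sim p_z$; set $G_{t,z}=X+\frac{X^2}{16}+\frac{x_{t,z}}8-c_z$, where $X=\bar u_t(s')-\bar u_t(s_z)$\;}}
\Return $\bar n=\frac1T\sum_tn_t$
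\caption{$\textsc{Design}(y,c,\theta,N,\iota)$}\label{alg:design}
\end{algorithm}

\begin{lem}\label{lem:design}
Algorithm~\ref{alg:design} uses at most $2mT$ samples, and $\sum_z\bar n_z=N+m$. Suppose that
\begin{equation}\label{eq:premise}
\Phi(\mu y)/\sqrt N\le\mu\cdot c+d(\mu)\quad\text{for all }\mu\in\Sigma_\cZ .
\end{equation}
Then, with probability at least $1-(m+3)e^{-\iota}$, we have $\mu\cdot(y/\sqrt{\bar n})\le18\,\mu\cdot c+9\,d(\mu)$ for all $\mu$.
\end{lem}

\begin{proof}
The first two claims are immediate. By Lemma~\ref{lem:phi}(i), $\Phi$ is concave and $w_t\cdot x_t\le\Phi(w_ty)/\sqrt N$. Lemma~\ref{lem:bend}(ii) thus gives a deterministic vector $\tilde u$ such that, for all $t$,
\begin{equation}\label{eq:comparator}
w_t\cdot\big(\nabla\tilde u+\tfrac12Q(\tilde u)\big)\le w_t\cdot\big(\tfrac12c-\tfrac14x_t\big).
\end{equation}

\textbf{Regret of the least squares player.} We can write $\ell_i(u)=(1+\varphi_i\cdot u)^2-1$, where $\varphi_i\cdot u=X/2$ and $\|\varphi_i\|_2^2\le1/2$. Let $\Lambda_i=\mathrm{Id}+\sum_{j\le i}\varphi_j\varphi_j^\top$. Since $u_i$ minimizes the quadratic function $F_{i-1}$ on a convex set, for all $u\in[0,1]^\cS$,
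\begin{align*}
F_i(u)&\ge F_{i-1}(u_i)+\ell_i(u_i)+2(1+\varphi_i\cdot u_i)\,\varphi_i\cdot(u-u_i)+(u-u_i)^\top\Lambda_i(u-u_i)\\
&\ge F_{i-1}(u_i)+\ell_i(u_i)-\tfrac94\varphi_i^\top\Lambda_i^{-1}\varphi_i .
\end{align*}
We have $\varphi_i^\top\Lambda_i^{-1}\varphi_i=1-\frac{\det\Lambda_{i-1}}{\det\Lambda_i}\le\log\frac{\det\Lambda_i}{\det\Lambda_{i-1}}$. Bounding the determinant through the trace, $\log\det\Lambda_{ST}\le S\log(1+T/2)\le S\log(151\iota/\theta)\le3S\iota$. Taking $u=u_{i+1}$, the minimizer of $F_i$, and summing over $i$ yields
\begin{equation}\label{eq:regret}
\sum_i\ell_i(u_i)\le F_{ST}(\tilde u)+\tfrac{27}4S\iota\le\sum_i\ell_i(\tilde u)+7S\iota .
\end{equation}

\textbf{From losses to drifts.} In round $t$, for a vector $u$ determined by the past, $\ell_i(u)$ has conditional mean $w_t\cdot(\nabla u+\frac14Q(u))$ and conditional second moment at most $\frac{25}{16}w_t\cdot Q(u)$. Apply Lemma~\ref{lem:mart} with $\eta=1/25$ to $-\ell_i(u_i)$ and to $\ell_i(\tilde u)$, and use the convexity of $Q$. With probability at least $1-2e^{-\iota}$,
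\begin{align*}
\sum_i\ell_i(u_i)&\ge S\sum_tw_t\cdot\big(\nabla\bar u_t+\tfrac3{16}Q(\bar u_t)\big)-25\iota,\\
\sum_i\ell_i(\tilde u)&\le S\sum_tw_t\cdot\big(\nabla\tilde u+\tfrac5{16}Q(\tilde u)\big)+25\iota .
\end{align*}
Together with \eqref{eq:comparator} and \eqref{eq:regret}, this gives
\begin{equation}\label{eq:value}
\sum_tw_t\cdot\big(\nabla\bar u_t+\tfrac3{16}Q(\bar u_t)+\tfrac14x_t-\tfrac12c\big)\le57\iota .
\end{equation}

\textbf{The exponential weights player.} Now let $\eta=1/64$, and let $\bE_t$ be the expectation given everything observed before $G_t$ is drawn. Since $|X|,x_{t,z},c_z\le1$, we have $|G_{t,z}|\le2$ and $G_{t,z}^2\le4X^2+x_{t,z}/16+3c_z$. Hence, entrywise,
\begin{align}
\bE_t[G_t+\eta G_t^2]&\le\nabla\bar u_t+\tfrac3{16}Q(\bar u_t)+\tfrac14x_t-\tfrac12c,\label{eq:Gup}\\
\bE_t[G_t-\eta G_t^2]&\ge\nabla\bar u_t+\tfrac19x_t-\tfrac98c.\label{eq:Glow}
\end{align}
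Let $W_t=\sum_z\exp(\eta\sum_{t'\le t}G_{t',z})$. Then $W_0=m$ and $\bE_t[W_t/W_{t-1}]\le\exp(\eta\,w_t\cdot\bE_t[G_t+\eta G_t^2])$. Apply Lemma~\ref{lem:mart} to $\log(W_t/W_{t-1})$, and use \eqref{eq:value} and \eqref{eq:Gup}. Outside an additional event of probability $e^{-\iota}$, for all $z$,
\[\sum_tG_{t,z}\le64\log W_T\le64\log m+57\iota+64\iota\le185\iota .\]
Finally, apply Lemma~\ref{lem:mart} to $-G_{t,z}$ for each $z$, and use \eqref{eq:Glow}. Outside an additional event of probability $me^{-\iota}$, for all $z$,
\[\sum_t\big(\nabla_z\bar u_t+\tfrac19x_{t,z}-\tfrac98c_z\big)\le249\iota\le\tfrac78Tc_z .\]
Let $\bar u=\frac1T\sum_t\bar u_t\in[0,1]^\cS$. By Jensen's inequality, $y/\sqrt{\bar n}\le\frac1T\sum_tx_t\le18c-9\nabla\bar u$. Averaging under $\mu$ concludes the proof.
\end{proof}

\subsection{Building a certificate}

The procedure $\textsc{Certify}(n,B,\alpha,\iota)$ draws $n_z$ samples from each pair $z$. Let $\hat p_z$ be their empirical distribution, $\hat\sigma_z(v)$ the standard deviation of $v$ under $\hat p_z$, and $\lambda_z=\sqrt{\iota/n_z}$. Let $\mathcal Q_z$ be the set of $q\in\Sigma_\cS$ such that $q\ll\hat p_z$ and $\sum_{s'}(q(s')-\hat p_z(s'))^2/\hat p_z(s')\le16\lambda_z^2$. Define
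\[P^\sharp_z(v)=\max_{q\in\mathcal Q_z}qv+44B\lambda_z^2,\qquad P^\flat_z(v)=\min_{q\in\mathcal Q_z}qv-44B\lambda_z^2 .\]
Let $\gamma=1-\alpha/(64B)$, and let $\Pi$ be the projection onto $[0,2B]$. A \emph{level} is a multiple of $\alpha/32$ in $[-1,2]$. For each level $\rho$ and each $\circ\in\{\sharp,\flat\}$, the operator
\[(\cT_\rho^\circ v)(s)=\gamma\,\Pi\Big(\max_a\big[r_{s,a}-\rho+P^\circ_{s,a}(v)\big]\Big)\]
is monotone, and is a $\gamma$-contraction of $[0,2B]^\cS$ for the supremum norm. Let $v^\circ_\rho$ be its fixed point, and write $I^\circ_z(v)=r_z+P_z^\circ(v)-v(s_z)$. The procedure returns
\[U=\min_\rho\max_zI^\sharp_z(v^\sharp_\rho),\qquad L=\max_\rho\min_s\max_aI^\flat_{s,a}(v^\flat_\rho),\]
the fixed points $v^\sharp$ and $v^\flat$ that attain these values, and
\[\pi(s)\in\arg\max_aI^\flat_{s,a}(v^\flat),\qquad\hat\Delta_z=U-r_z-\hat p_zv^\sharp+v^\sharp(s_z),\qquad\hat\sigma_z=\hat\sigma_z(v^\sharp).\]
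We always have $\hat\Delta\ge0$ and $\hat\sigma\le B$, so the inputs of \textsc{Design} in Algorithm~\ref{alg:main} lie in the required ranges.

\begin{lem}\label{lem:certify}
Let $B\ge1$, $\alpha\in(0,1]$ and $\iota\le n_z\le\Gamma\iota$ for all $z$. With probability at least $1-14000\,(m\Gamma/\alpha)\,e^{-\iota}$, the following statements hold.
\begin{enumerate}
\item[(a)] For all $s$ and $z$,
\[I_{s,\pi(s)}(v^\flat)\ge L,\qquad\tfrac12\hat\Delta_z\le U-I_z(v^\sharp)\le\tfrac32\hat\Delta_z,\qquad|\hat\sigma_z-\sigma_z(v^\sharp)|\le8B\lambda_z .\]
\item[(b)] $U-L\le\alpha$, provided that $\lambda^2\le\alpha/(3000B)$ and that some $\alpha$-admissible pair $(h,B)$ satisfies $\mu\cdot(\lambda\sigma(h))\le R_\alpha(\mu)/96$ for all $\mu$.
\end{enumerate}
\end{lem}

\begin{proof}
We omit the index $z$ when the pair is fixed. Say that $v\in[0,2B]^\cS$ is \emph{accurate} at $z$ if
\[|\hat pv-pv|\le2\lambda\sigma(v)+2B\lambda^2\quad\text{and}\quad|\hat\sigma(v)-\sigma(v)|\le8B\lambda .\]

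\textbf{Vectors independent of the samples.} Let $v\in[0,2B]^\cS$ be independent of the samples from $z$. Write $\sigma=\sigma(v)\le B$ and $\xi^2=\hat p\,(v-pv)^2$. Apply Lemma~\ref{lem:bern} to $v$ and to $(v-pv)^2$, whose variance is at most $4B^2\sigma^2$. With probability at least $1-4e^{-\iota}$,
\[|\hat pv-pv|\le\sqrt2\lambda\sigma+\tfrac43B\lambda^2,\qquad|\xi^2-\sigma^2|\le2\sqrt2B\lambda\sigma+\tfrac83B^2\lambda^2 .\]
The second inequality implies $|\xi-\sigma|\le(2\sqrt2+\sqrt{8/3})B\lambda$. Since $|\hat\sigma(v)-\xi|\le|\hat pv-pv|$ and $\lambda\le1$, we get $|\hat\sigma(v)-\sigma|\le7.3B\lambda$. Means and standard deviations are $1$-Lipschitz for the supremum norm. On this event, every vector of $[0,2B]^\cS$ within $B\lambda^2/8$ of $v$ is therefore accurate at $z$.

\textbf{The fixed points.} Fix $z$, $\rho$ and $\circ$. For $x\in[0,2B]$, replace coordinate $s_z$ of $\cT^\circ_\rho$ by the constant $x$, and call $v^x$ the fixed point of the new operator. It is independent of the samples from $z$. By contraction, $\|v^x-v^{x'}\|_\infty\le|x-x'|$, and $v^\circ_\rho=v^x$ for $x=v^\circ_\rho(s_z)$. Apply the previous step to a grid of values of $x$ with spacing at most $B\lambda^2/8$, for which $18\Gamma$ points suffice. There are at most $97/\alpha$ levels. Hence all fixed points are accurate at all pairs, except with probability $m\cdot2\cdot\frac{97}\alpha\cdot18\Gamma\cdot4e^{-\iota}$. The bound in the statement leaves room for an extra $8me^{-\iota}$, which we use for two deterministic vectors $f^\sharp,f^\flat$ defined below.

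\textbf{Proof of (a).} For $v\in[0,2B]^\cS$, the Cauchy--Schwarz inequality gives $|qv-\hat pv|\le4\lambda\hat\sigma(v)$ on $\mathcal Q_z$. Conversely, let $t=\min\{4\lambda/\hat\sigma(v),1/(2B)\}$. The vectors $\hat p\,(1\pm t(v-\hat pv))$, where the product is entrywise, belong to $\mathcal Q_z$. They shift the mean by $t\hat\sigma(v)^2\ge4\lambda\hat\sigma(v)-8B\lambda^2$. So both $P^\sharp(v)-\hat pv$ and $\hat pv-P^\flat(v)$ lie in
\[\big[\,4\lambda\hat\sigma(v)+36B\lambda^2,\ \ 4\lambda\hat\sigma(v)+44B\lambda^2\,\big].\]
If $v$ is accurate, then $|\hat pv-pv|\le2\lambda\hat\sigma(v)+18B\lambda^2$, which is half of the left endpoint. Therefore $I^\flat_z(v)\le I_z(v)\le I_z^\sharp(v)$, and the right endpoint gives
\begin{equation}\label{eq:width}
|I^\circ_z(v)-I_z(v)|\le6\lambda_z\sigma_z(v)+78B\lambda_z^2 .
\end{equation}
We also get $\hat\Delta_z\ge P^\sharp(v^\sharp)-\hat pv^\sharp\ge2|\hat pv^\sharp-pv^\sharp|$. Since $U-I_z(v^\sharp)=\hat\Delta_z+\hat pv^\sharp-pv^\sharp$, (a) follows.

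\textbf{Proof of (b).} Apply Lemma~\ref{lem:bend}(ii) with $c=(\alpha+\Delta)/B$ and $f(\mu)=96\,\mu\cdot(\lambda\sigma(h))/B$. Evaluating at point masses, the vector $\psi=B\tilde u/4\in[0,3B/32]^\cS$ satisfies
\[\nabla\psi+\tfrac2BQ(\psi)+6\lambda\sigma(h)\le\tfrac18(\alpha+\Delta).\]
We have $6\lambda\sigma(\psi)\le\frac2BQ(\psi)+\frac92B\lambda^2$ and $82.5B\lambda^2\le\alpha/32$. Thus
\[\nabla\psi+6\lambda\big(\sigma(h)+\sigma(\psi)\big)+78B\lambda^2\le\tfrac18\Delta+\tfrac5{32}\alpha .\]
The vectors $f^\sharp=h+\psi$ and $f^\flat=h-\psi+B/8$ lie in $[0,9B/8]^\cS$. They do not depend on the samples, so we may assume that they are accurate at all pairs. By \eqref{eq:width} and $\min_a\Delta_{s,a}\le\alpha/4$, for all $z$ and $s$,
\[I^\sharp_z(f^\sharp)\le g_h+\tfrac5{32}\alpha,\qquad\max_aI^\flat_{s,a}(f^\flat)\ge g_h-\tfrac98\cdot\tfrac\alpha4-\tfrac5{32}\alpha=g_h-\tfrac{14}{32}\alpha .\]

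Take a level $\rho\in[g_h+\frac5{32}\alpha,g_h+\frac6{32}\alpha]$, and let $Y(v)$ be the argument of $\Pi$ in $\cT^\sharp_\rho v$. Then $Y(f^\sharp)\le f^\sharp$, so $\cT^\sharp_\rho f^\sharp\le f^\sharp$, and $v^\sharp_\rho\le f^\sharp$ by monotonicity. It follows that $Y(v_\rho^\sharp)\le f^\sharp\le2B$. Hence $v^\sharp_\rho\ge\gamma Y(v^\sharp_\rho)\ge Y(v^\sharp_\rho)-\alpha/32$, which gives $U\le\rho+\alpha/32\le g_h+\frac7{32}\alpha$.

Now take a level $\rho\in[g_h-\frac{16}{32}\alpha,g_h-\frac{15}{32}\alpha]$, and let $Y(v)$ be the argument of $\Pi$ in $\cT^\flat_\rho v$. Then $Y(f^\flat)\ge f^\flat+\alpha/32\ge f^\flat/\gamma$, and $f^\flat/\gamma\le2B$. So $\cT^\flat_\rho f^\flat\ge f^\flat$ and $v^\flat_\rho\ge f^\flat$. It follows that $Y(v^\flat_\rho)\ge0$. Hence $v^\flat_\rho\le Y(v^\flat_\rho)$, which gives $L\ge\rho\ge g_h-\alpha/2$. Altogether $U-L\le\alpha$.
\end{proof}

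\subsection{Proof of Theorem~\ref{th:main}}

We call \emph{stage} $N$ an iteration of the outer loop, and \emph{phase} an iteration of the loop on $\alpha$.

\textbf{Cost of a stage and correctness.} In stage $N$ we have $mB/\alpha\le N$. The stage has at most $\log_2(2N)\log_2(2/\eps)$ phases, and at most $N^2$. In each of them, \textsc{Design} uses $\cO(\iota N)$ samples and $\sum_zn_z\le4K\iota N$. The stage therefore uses at most
\begin{equation}\label{eq:cost}
\cO\big(N\log(N/\delta)\log(N)\log(2/\eps)\big)
\end{equation}
samples. Call the stage \emph{good} if the conclusions of Lemmas~\ref{lem:design} and~\ref{lem:certify} hold for every call that meets their assumptions. With $\Gamma=4KN$, a stage fails to be good with probability at most $3\cdot10^{13}N^4e^{-\iota}\le\delta/N^2$. In a good stage, any returned tuple is an $\eps$-certificate by Lemma~\ref{lem:certify}(a). Since $\sum_N\delta/N^2\le\delta$, the algorithm is certifying.

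\textbf{A good stage with $N\ge6400\Ns$ stops.} Rounding $B$ up to a power of two preserves admissibility and does not increase $\cC_\eps(h,B)$. So there is an $\eps$-admissible pair $(h,B)$, with $B$ a power of two, such that
\[3136\big(\cC_\eps(h,B)+mB/\eps\big)\le N .\]
Consider the phases for this $B$. We prove by induction that, at the start of phase $\alpha$, there are $v\in[0,2B]^\cS$ and $U\in\R$ such that, with $\kappa=U-I(v)$,
\begin{equation}\label{eq:inv}
|U-g_h|\le2\alpha,\qquad\tfrac12\hat\Delta\le\kappa\le\tfrac32\hat\Delta,\qquad|\hat\sigma-\sigma(v)|\le\sqrt{\alpha B}.
\end{equation}
In the first phase $\alpha>1/2$, and \eqref{eq:inv} holds with $v=0$ and $U=1$.

Assume \eqref{eq:inv} and fix $\mu$. Write $R=R_\alpha(\mu)$, $\hat R=\alpha+\mu\cdot\hat\Delta+Bd(\mu)$ and $e=|\hat\sigma-\sigma(h)|$, so that $e\le\sqrt{\alpha B}+\sigma(v-h)$. Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:equiv}
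\mu\cdot\hat\Delta\le4\alpha+2\mu\cdot\Delta+6Bd(\mu),\qquad R\le4\hat R,\qquad\mu\cdot e^2\le49BR .
\end{equation}
By Lemma~\ref{lem:phi}(ii)--(iii) and $R\ge R_\eps(\mu)\ge\eps$,
\[\Phi(\mu\hat\sigma)^2\le4\,\cC_\eps(h,B)R^2+196\,mBR\le196\big(\cC_\eps(h,B)+mB/\eps\big)R^2\le N\hat R^2 .\]
Moreover $\alpha+\hat\Delta\le1+2(U+2B)\le12B$, since $U\le13/4$. The minimum with $1$ in the call to \textsc{Design} is thus inactive, and the last display implies \eqref{eq:premise}. By Lemma~\ref{lem:design} and \eqref{eq:equiv},
\[\mu\cdot(\hat\sigma/\sqrt{\bar n})\le18(\alpha+\mu\cdot\hat\Delta)+108Bd(\mu)\le216R .\]
The choice of $n$ ensures that $\lambda_z^2\le1/(K\bar n_z)$ and $\lambda_z^2\le\alpha/(KB)$. Since $\sigma(h)\le\hat\sigma+e$,
\[\mu\cdot(\lambda\sigma(h))\le\frac{216R+\sqrt{\alpha/B}\cdot7\sqrt{BR}}{\sqrt K}\le\frac{223R}{\sqrt K}\le\frac R{96}.\]
This holds for all $\mu$, and $(h,B)$ is $\alpha$-admissible because $\alpha\ge\eps$. By Lemma~\ref{lem:certify}(b), the new bounds satisfy $U-L\le\alpha$. By Lemma~\ref{lem:certify}(a) and \eqref{eq:sandwich}, $L\le g^\star\le U$, hence $|U-g_h|\le\alpha$. Finally $8B\lambda_z\le\sqrt{\alpha B/2}$. So \eqref{eq:inv} holds for $\alpha/2$ with $v=v^\sharp$, which completes the induction. In the last phase $U-L\le\eps$, and the algorithm stops.

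\textbf{Sample complexity.} Let $N_0$ be the first power of two that is at least $6400\Ns$. With probability $1-\delta$ the algorithm stops by the end of stage $N_0$, and summing \eqref{eq:cost} over $N\le N_0$ gives the claimed bound. For $N\ge N_0$, stage $2N$ is reached with probability at most $\delta/N^2$. The later stages thus add only $\cO(\log(2/\delta)\log(2/\eps))$ to $\bE[\tau]$. \qed

\section{Proof of Theorem~\ref{th:pac}}\label{app:pac}

Write $h=b^\star$, $\sigma=\sigma(h)$ and $V=V(\cM)$. Let $\cZ^\star=\{z:\mu^\star_z\sigma_z>0\}$. Since $\mu^\star\cdot\Delta=0$, these pairs have zero gap. For $z\in\cZ^\star$, set
\[\omega_z=\frac{(\mu^\star_z\sigma_z)^{2/3}}{V^{1/3}},\qquad x_z=\frac{32\eps\,\omega_z}{\mu^\star_z},\qquad q_z(s')=p_z(s')\Big(1-\frac{x_z}{\sigma_z^2}\big(h(s')-p_zh\big)\Big).\]
Then $\sum_z\omega_z=1$. For small $\eps$, $q_z$ is a probability vector with the same support as $p_z$. It satisfies $q_zh=p_zh-x_z$ and, bounding the divergence by the $\chi^2$ distance,
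\[\KL(q_z,p_z)\le x_z^2/\sigma_z^2=(32\eps)^2/(\omega_zV).\]
For $J\in\{1,\dots,k\}^{\cZ^\star}$, let $\cM_J$ be obtained from $\cM^{(k)}$ by giving the transition $q_z$ to all copies of $z\in\cZ^\star$ except copy $J_z$. The family $\mathcal F_\eps$ consists of these weakly communicating MDPs. In each of them, $h$ still solves the optimality equation with gain $g^\star$, and the modified copies of $z$ have gap $x_z$.

\textbf{Proof of (ii).} The pair $(h,H\vee1)$ is admissible in $\cM_J$. By the remark that follows the proof of Proposition~\ref{prop:C}, $\limsup\eps^2\Ns(\cM_J)\le V(\cM^{(k)})$. Summing an optimal stationary distribution $\nu$ of $\cM^{(k)}$ over the copies gives $\mu^\star$. By concavity, $\sum_{j\le k}\nu_{z,j}^{2/3}\le k^{1/3}(\mu_z^\star)^{2/3}$. Hence $V(\cM^{(k)})\le kV$.

\textbf{A good policy reveals $J$.} Given a possibly randomized policy $\hat\pi$, let $\hat J_z$ be a copy of $z$ to which it gives the largest probability. Suppose that $\hat\pi$ is $\eps$-optimal in $\cM_J$. Let $\nu$ be one of its stationary distributions on pairs, and let $\bar\nu\in\Sigma_\cZ$ be the sum of $\nu$ over the copies. Then $\bar\nu\cdot r\ge g^\star-\eps$, and $d(\bar\nu)=\cO(\eps)$ in $\cM$. By compactness and the uniqueness of $\mu^\star$, we have $\bar\nu\ge\mu^\star/2$ once $\eps$ is below a threshold that depends only on $\cM$.

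If $\hat J_z\ne J_z$, the modified copies of $z$ carry at least half of $\bar\nu_z$. The average gap under $\nu$ equals $g^\star-\bar\nu\cdot r\le\eps$. Thus $\sum_z\frac14\mu^\star_zx_z\mathbf 1\{\hat J_z\ne J_z\}\le\eps$, that is, $\sum_z\omega_z\mathbf 1\{\hat J_z\ne J_z\}\le1/8$. For $J$ drawn uniformly, a PAC algorithm therefore satisfies
\begin{equation}\label{eq:decode}
\sum_z\omega_z\,\bP(\hat J_z\ne J_z)\le\tfrac18+\delta\le\tfrac3{16}.
\end{equation}

\textbf{Finding $J_z$ is costly.} Let $\bar N_z$ be the expected number of samples drawn from the copies of $z$ when $J$ is uniform. We may assume that it is finite. Interrupt the algorithm if it asks for more than $8\bar N_z$ such samples, which happens with probability at most $1/8$. Let $\bP_j$ be the law of the interrupted run given $J_z=j$. Let $\bP_0$ be its law when all $k$ copies of $z$ are modified. In both cases the other coordinates of $J$ remain uniform.

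By the chain rule, $\sum_j\KL(\bP_0,\bP_j)\le8\bar N_z\KL(q_z,p_z)$. The events $E_j=\{\text{the run ends uninterrupted with }\hat J_z=j\}$ are disjoint, so $\sum_j\bP_0(E_j)\le1$. By Pinsker's and Jensen's inequalities,
\[\bP(\hat J_z=J_z)\le\frac18+\frac1k\sum_j\bP_j(E_j)\le\frac18+\frac1k+\sqrt{\frac{4\bar N_z\KL(q_z,p_z)}k}\le\frac58+64\eps\sqrt{\frac{\bar N_z}{k\,\omega_zV}} .\]
Substituting in \eqref{eq:decode} and using the Cauchy--Schwarz inequality gives $64\eps\sqrt{\sum_z\bar N_z/(kV)}\ge3/16$. Hence $\sum_z\bar N_z\ge(3/1024)^2kV/\eps^2$. Some value of $J$ attains at least this average, which proves (i). \qed

\section{Auxiliary results}\label{app:aux}

\begin{lem}\label{lem:phi}
Let $x,x',n,e\in\R_+^\cZ$ and $\mu\in\Sigma_\cZ$, with $n_z>0$ whenever $x_z>0$ and the convention $0/0=0$.
\begin{enumerate}
\item[(i)] $\Phi(x)^2\le(\sum_zn_z)(\sum_zx_z/\sqrt{n_z})^2$, with equality when $n$ is proportional to $x^{2/3}$. The function $\Phi$ is concave.
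\item[(ii)] $\Phi(\mu e)^2\le m\,\mu\cdot e^2$.
\item[(iii)] $\Phi(x+x')^2\le4\Phi(x)^2+4\Phi(x')^2$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), apply H\"older's inequality to $x^{2/3}=(x/\sqrt n)^{2/3}n^{1/3}$. This exhibits $\Phi$ as an infimum of linear functions. For (ii), apply it to $(\mu e)^{2/3}=(\mu e^2)^{1/3}\mu^{1/3}1^{1/3}$. For (iii), use the subadditivity of $t\mapsto t^{2/3}$ and $(a+b)^3\le4a^3+4b^3$.
\end{proof}

\begin{lem}\label{lem:mart}
Let $(Y_i)_{i\le n}$ be adapted and $(y_i)_{i\le n}$ predictable, with $\bE_i[e^{Y_i}]\le e^{y_i}$, where $\bE_i$ is the expectation given the past. Then $\sum_iY_i\le\sum_iy_i+\iota$ with probability at least $1-e^{-\iota}$. In particular, if $(X_i)$ is adapted, $\eta>0$ and $|\eta X_i|\le1$, then with the same probability
\[\sum_iX_i\le\sum_i\bE_i[X_i+\eta X_i^2]+\iota/\eta .\]
\end{lem}

\begin{proof}
Apply Markov's inequality to the supermartingale $\exp(\sum_i(Y_i-y_i))$. For the second claim, use $e^x\le1+x+x^2$ for $|x|\le1$.
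\end{proof}

The last two results are classical.

\begin{lem}[Bernstein's inequality]\label{lem:bern}
Consider $n$ i.i.d.\ variables with variance at most $\sigma^2$ and values in an interval of length $\beta$. With probability at least $1-2e^{-\iota}$, their average is within $\sigma\sqrt{2\iota/n}+2\beta\iota/(3n)$ of their mean.
\end{lem}

\begin{lem}[Change of measure, see Lemma 1 of \cite{KCG}]\label{lem:change}
Let $\cM$ and $\cM'$ differ only at the pair $z$, and let $N_z$ be the number of samples drawn from $z$. Let $E\subseteq\{\tau<\infty\}$ be an event determined at time $\tau$, with $\bP_{\cM'}(E)\le\delta$. With $\mathrm{kl}$ the binary relative entropy,
\[\bE_\cM[N_z]\,\KL(p_z,p'_z)\ge\mathrm{kl}\big(\bP_\cM(E),\bP_{\cM'}(E)\big)\ge\bP_\cM(E)\log(1/\delta)-\log2 .\]
\end{lem}

\end{document}
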